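# Sharp Misclassification Error Guarantees for Arbitrary Convex Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the misclassification error of a linear predictor that minimizes a convex surrogate, given that some half-space has error rate $\nu$ at margin $1/B$. For losses that depend only on the margin, the known lower bound was $\min\{\nu(B+1)/2,\,1/2\}$. We show that the best guarantee is exactly $\min\{2B\nu,1\}$, or $\min\{(B+1)\nu,1\}$ when there is no bias term. We then let every example contribute an *arbitrary* convex function of the predictor. In this much larger class, the best approximation ratio is still exactly $B+1$ without a bias term and $2B-O(1)$ with one. The hinge loss achieves the ratios $B+1$ and $2B$.

## 1. Introduction

Linear classifiers are usually trained by minimizing a convex loss, since minimizing the number of mistakes is intractable. Ben-David, Loker, Srebro & Sridharan (2012) measured the cost of this substitution when some half-space has error rate $\nu$ at margin $1/B$. Their main theorem (Theorem 4) states that, for every convex function of the margin, a minimizer can have error $\min\{\nu(B+1)/2,1/2\}$. The hinge loss is within a constant factor of this bound.

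This leaves two questions. The first is whether another loss improves on the constant of the hinge loss. The second is whether the obstacle is convexity itself or the special form $\phi(y(\langle w,x\rangle+w_0))$. Many convex methods lack this form. They regularize, weight the two classes differently, discount outlying points, or train on perturbed inputs.

We answer the first question by computing the optimal guarantee for all $\nu$ and $B$. Our main result addresses the second. It allows a separate convex function of the predictor for each labelled example, with no relation between these functions. We show that this freedom does not improve the approximation ratio of the hinge loss at all without a bias term, and improves it by at most an additive constant with one.

### 1.1. More Related Work

Long & Servedio (2008) defeated convex potentials with a planar distribution made of a few groups of points, and our Lemma 4.1 is in the same spirit. Long & Servedio (2011) obtained a lower bound of order $B\nu$ concurrently with Ben-David et al. Diakonikolas, Gouleakis & Tzamos (2019) showed that convex functions of the margin also fail under Massart noise.

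The closest generalization we know is by Daniely, Linial & Shalev-Shwartz (2014), who allow a feature map. They bound the approximation ratio below by $B/\mathrm{polylog}\,B$ for efficient kernel learners, and by $\sqrt B/\mathrm{polylog}\,B$ for efficient finite-dimensional learners with Lipschitz losses. Their loss is still one function of the margin. We keep the predictor linear, assume nothing about the loss beyond convexity and non-negativity, and obtain the sharp constant. Some restriction on the predictor is necessary, since a suitable kernel achieves ratio $o(B)$ (Birnbaum & Shalev-Shwartz, 2012).

Our proof draws on several earlier ideas.

- Ramaswamy & Agarwal (2016) study general surrogates through their subgradients at a single point.
- Hatami, Hosseini & Meng (2023) and Chornomaz, Moran & Waknine (2024) use topology to bound the *dimension* of sign representations and of reductions to convex optimization.
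- The use of Dvoretzky's theorem to bound the girth of a normed space (see Schäffer, 1976) suggested our geometric step.
- Finding a bisecting member of a family of hypersurfaces is the simplest case of the waist argument of Gromov (2003).

## 2. Setting

Let $\mathcal D$ be a distribution on examples $(x,y)$, with $x$ in the unit ball of some $\mathbb R^d$ and $y=\pm1$. The *margin* of a predictor $\theta=(w,w_0)$ on $(x,y)$ is $y(\langle w,x\rangle+w_0)$. Its error $R_{01}(\theta)$ is the probability that the margin is at most $0$. Fix $B>1$ and $\nu>0$. We call $\mathcal D$ *admissible* if some predictor with $\|w\|\le B$ has margin below $1$ with probability at most $\nu$.

We treat two models. The *affine* model is that of Ben-David et al. In the *homogeneous* model, all predictors have $w_0=0$. Put

$$K=2B-1\ \text{ (affine)},\qquad K=B\ \text{ (homogeneous)}.$$

A *margin loss* is a convex function $\phi:\mathbb R\to[0,\infty)$, and $R_\phi(\theta)$ is the expectation of $\phi$ applied to the margin. As in Ben-David et al., the error guarantee is

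$$\mathbf{EG}(\phi,\nu,B)=\sup\{R_{01}(\hat\theta):\ \mathcal D\text{ admissible},\ \hat\theta\text{ minimizes }R_\phi\}.$$

The *approximation ratio* is $\sup_{\nu>0}\mathbf{EG}(\phi,\nu,B)/\nu$. One-sided derivatives are written $\phi'_\pm$.

## 3. The Optimal Misclassification Error Guarantee

We start with the hinge loss $\phi_{\rm hinge}(z)=\max\{0,1-z\}$.

**Proposition 1.** *If $\mathcal D$ is admissible, some predictor has margin at least $-K$ everywhere and at least $1$ with probability at least $1-\nu$. Consequently $\mathbf{EG}(\phi_{\rm hinge},\nu,B)\le(K+1)\nu$.*

*Proof.* Take the predictor that witnesses admissibility. It works in the homogeneous model, and also in the affine model if $|w_0|\le B-1$. If $w_0>B-1$, no negative example has margin at least $1$. Then $\Pr(y=-1)\le\nu$, and the constant predictor $1$ works. The case $w_0<1-B$ is symmetric. The resulting predictor has hinge risk at most $(K+1)\nu$, and the hinge loss dominates the zero-one loss. ∎

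### 3.1. Losses That Depend on the Margin

**Theorem 2.** *In both models, every margin loss satisfies*

$$\mathbf{EG}(\phi,\nu,B)\ \ge\ \min\{(K+1)\nu,\,1\},$$

*with equality for the hinge loss. If $\phi'_+(0)<0$, every error $p$ with $0<p<\min\{(K+1)\nu,1\}$ is attained on a distribution in the plane whose minimizer is unique and has no zero margins.*

In the affine model, this improves the earlier slope by the factor $4B/(B+1)$ and raises the cap from $1/2$ to $1$. It also shows that the upper bound $(B+1)\nu$ in Proposition 2 of Ben-David et al. holds only without the bias term. With a bias, the correct value is $2B\nu$. (Daniely et al. use the upper bound $(2B+1)\nu$.)

### 3.2. Exact Ratios for Specific Losses

**Theorem 3.** *Let $\phi$ be a non-increasing margin loss with $\phi'_+(0)<0$. Let $b^*$ be its smallest minimizer, with $b^*=\infty$ if there is none. The approximation ratio of $\phi$ is exactly $1+S$, where*

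$$S=\sup_{a\ge0}\ \frac{\phi'_-(-a)}{\phi'_+(0)}\Big(K-\frac a{b^*}\Big).$$

Substituting the common losses gives the following ratios.

| Loss | Affine | Homogeneous |
|---|---|---|
| Hinge | $2B$ | $B+1$ |
| Logistic | $4B-1$ | $2B+1$ |
| Squared hinge | $B^2+1$ | $(B+1)^2/4+1$ |
| Exponential | $\infty$ | $\infty$ |

Letting $K\to\infty$ shows that a loss as in Theorem 3 matches the hinge loss for all $B$ if and only if it is affine on $(-\infty,0]$ and differentiable at $0$.

### 3.3. General Convex Surrogates

A *convex surrogate* assigns to each example, in each dimension, a convex function $\theta\mapsto\ell(\theta;x,y)\in[0,\infty)$. Its risk is $R_\ell(\theta)=\mathbb E\,\ell(\theta;x,y)$. We assume no symmetry or continuity in $(x,y)$, and $\ell$ may depend on $\nu$ and $B$.

Such a risk need not have a minimizer. We therefore let $\overline{\mathbf{EG}}(\ell,\nu,B)$ be the supremum of $\liminf_jR_{01}(\theta_j)$ over finitely supported admissible $\mathcal D$ and sequences with $R_\ell(\theta_j)\to\inf R_\ell$. The approximation ratio of $\ell$ is defined from $\overline{\mathbf{EG}}$.

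Proposition 1 bounds $\overline{\mathbf{EG}}$ for the hinge loss as well. If each $\ell(\cdot;x,y)$ is coercive, lower bounds on $\overline{\mathbf{EG}}$ hold for exact minimizers, because $R_{01}$ is upper semicontinuous.

**Theorem 4 (main result).** *Let $B\ge2$ and let $\ell$ be any convex surrogate.*

*(a) In both models and for every $\nu>0$,*
$$\overline{\mathbf{EG}}(\ell,\nu,B)\ \ge\ \min\big\{(1+\sqrt{B^2-1})\,\nu,\ 1\big\}.$$

*(b) In both models, $\overline{\mathbf{EG}}(\ell,\nu,B)=1$ whenever $\nu>\frac1{B+1}$.*

*(c) In the affine model, $\overline{\mathbf{EG}}(\ell,\nu,B)=1$ whenever $\nu\ge\frac1{2B}+\frac{64}{B^2}$.*

The slope in (a) is at least $B+1-1/B$. This is nearly twice the earlier bound, which covered only margin losses. Parts (b) and (c), together with Proposition 1, give the following.

**Corollary 5.** *The best approximation ratio over all convex surrogates is exactly $B+1$ in the homogeneous model. In the affine model it lies between $2B-256$ and $2B$.*

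## 4. Proofs of Theorems 2 and 3

**Lemma 4.1.** *Let $1<K'<K$. For $i=0,1,2$, take $m_i\ge0$, $u_i\in\mathbb R$ and $\alpha_i>0$ with $-\alpha_i\in\partial\phi(u_i)$. Suppose that*

$$\sum_i m_i=1,\qquad \sum_i m_i\alpha_iu_i=0,\qquad m_1\alpha_1+m_2\alpha_2=K'm_0\alpha_0. \tag{1}$$

*Then some distribution in the plane, admissible for $\nu=m_0$, consists of three groups of masses $m_i$ on which a minimizer of $R_\phi$ has margins $u_i$. The minimizer is unique if $m_2>0$, $u_2\ne0$, and $-\alpha_2$ is a subgradient of $\phi$ only at $u_2$.*

*Proof.* Take $R<1$ close to $1$, and choose the labels and first coordinates as follows.

- *Homogeneous model.* All labels are $+1$. Group 0 is at $-R$, and groups 1 and 2 are at $R/K'>1/B$.
- *Affine model.* Group 0 is negative and at $R$. In each of groups 1 and 2, a fraction $\frac{K'+1}{2K'}$ is positive and at $-R+\frac{4R}{K'+1}$. The rest is negative and at $-R$. The gap $\frac{4R}{K'+1}$ exceeds $2/B$.

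Give a point of group $i$ with label $y$ the second coordinate $\zeta yu_i$. Then split it into two halves, shifted by $\pm\zeta$ in the first coordinate. For small $\zeta>0$, all points lie in the unit disk, and a predictor with $\|w\|\le B$ has margin at least $1$ on groups 1 and 2.

The predictor $\hat\theta$ given by $x\mapsto x_2/\zeta$ has margin $\hat u=u_i$ on group $i$. Write $\alpha=\alpha_i$ on that group. The second equation of (1) gives $\mathbb E[\alpha yx_2]=0$. The third gives $\mathbb E[\alpha yx_1]=0$ in the homogeneous model, and $\mathbb E[\alpha y]=\mathbb E[\alpha y(x_1+R)]=0$ in the affine model. So for any $\theta$ with margin $u$,

$$R_\phi(\theta)-R_\phi(\hat\theta)=\mathbb E\big[\phi(u)-\phi(\hat u)+\alpha(u-\hat u)\big],$$

and the integrand is non-negative. Under the extra assumptions, equality forces $u=\hat u$ on group 2. The values on that group determine the predictor. ∎

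*Proof of Theorem 2.* Suppose first that $\phi'_+(0)\ge0$. Put all the mass at $x=1$, with label $-1$ having a small probability $\epsilon$. As a function of the prediction $u$, the risk is $(1-\epsilon)\phi(u)+\epsilon\phi(-u)$. It is constant or coercive, and its right derivative at $0$ is non-negative. So it has a minimizer $u\le0$, whose error is at least $1-\epsilon$.

Now let $\alpha_*=-\phi'_+(0)>0$ and $0<p<\min\{(K+1)\nu,1\}$. Choose $K'\in(1,K)$ with $p<(K'+1)\nu$. For $0<\alpha_2<\alpha_*$, the function $\phi(u)+\alpha_2u$ has a minimizer $b>0$. It is unique for all but countably many $\alpha_2$, and we avoid those values.

Put $c=(1-p)\alpha_2b/p$, and let $a>0$ minimize $\phi(-a)-c\ln a$. Then $\alpha=c/a$ satisfies $-\alpha\in\partial\phi(-a)$, so $\alpha\ge\alpha_*$. Set $u_0=u_1=-a$, $u_2=b$, $\alpha_0=\alpha_1=\alpha$, and

$$m_0=\frac{p+(1-p)\alpha_2/\alpha}{K'+1},\qquad m_1=p-m_0,\qquad m_2=1-p.$$

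These satisfy (1), and $m_0\le\min\{\nu,p\}$ for small $\alpha_2$. Lemma 4.1 gives a unique minimizer with error $p$. Equality for the hinge loss follows from Proposition 1. ∎

*Proof of Theorem 3.* Again write $\alpha_*=-\phi'_+(0)$.

*Lower bound.* Take $a\ge0$, $0<b<b^*$ and $\max\{1,a/b\}<K'<K$. Apply Lemma 4.1 with margins $(-a,0,b)$, with $(\alpha_0,\alpha_1,\alpha_2)=(-\phi'_-(-a),\alpha_*,-\phi'_+(b))$, and with masses proportional to

$$\Big(1,\ \ \frac{\alpha_0}{\alpha_*}\Big(K'-\frac ab\Big),\ \ \frac{\alpha_0a}{\alpha_2b}\Big).$$

The ratio is at least $1+m_1/m_0$. Let $K'\to K$ and $b\to b^*$, and take the supremum over $a$.

*Upper bound.* Let $u$ be the margin of a minimizer, and $u^*$ that of the predictor in Proposition 1. Then $h=u^*-u/b^*$ is also the margin of a predictor. By optimality, the directional derivative $\phi'(u;h)$ has non-negative expectation. It vanishes where $u>b^*$. Elsewhere it has these upper bounds, the last of which uses $S\ge K$:

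| | $u\le0$ | $0<u\le b^*$ |
|---|---|---|
| $u^*\ge1$ | $-\alpha_*$ | $0$ |
| $-K\le u^*<1$ | $\alpha_*S$ | $\alpha_*(K+1)\le\alpha_*(S+1)$ |

Thus $\phi'(u;h)\le\alpha_*\big((S+1)\mathbf 1\{u^*<1\}-\mathbf 1\{u\le0\}\big)$. Taking expectations gives $R_{01}\le(S+1)\nu$. ∎

## 5. Proof of Theorem 4

We look for a distribution whose gradients cancel at a useless predictor. A topological argument shows that the gradients of separable distributions come close to most directions. Gaussian concentration then shows that only a little noise is needed to cancel them.

We use Brouwer's fixed point theorem and three standard facts about a standard Gaussian vector $g\in\mathbb R^n$.

**(T1) Poincaré inequality.** A $1$-Lipschitz function of $g$ has variance at most $1$.

**(T2) Dvoretzky–Rogers estimate** (see Milman & Schechtman, 1986). If the John ellipsoid (the inscribed ellipsoid of maximal volume) of a symmetric convex body is the unit ball, then the norm defined by the body satisfies $\mathbb E\|g\|\ge c_0\sqrt{\log n}$. Here $c_0>0$ is an absolute constant.

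**(T3) Hermite expansion.** Let $g'=\rho g+\sqrt{1-\rho^2}\,\xi$, with $\xi$ an independent copy of $g$. For bounded vector-valued $F,H$ with Hermite components $F_i,H_i$,
$$\mathbb E\langle F(g),H(g')\rangle=\sum_{i\ge0}\rho^i\,\mathbb E\langle F_i(g),H_i(g)\rangle.$$
If $\rho\le0$ and $H=F$, this is at least $\rho\|F\|_{L^2}^2$. If $\rho\ge0$, it is at most $\|\mathbb EF\|\,\|\mathbb EH\|+\rho\|F\|_{L^2}\|H\|_{L^2}$.

### 5.1. The Distributions

Fix a target error $p\in(0,1]$ with $\nu\le p/2$, a number $\eta\in(0,1/4]$, and a large $d$. Put $B'=\sqrt{B^2-1}$ if $p<1$, and $B'=B$ if $p=1$.

Let $U$ be the closed unit ball of $\mathbb R^d$. A partition of unity gives a finite set $Y$ in the interior of $U$ and probability measures $P_z$ on $Y$, continuous in $z\in U$, with $P_z$ supported within $\eta$ of $z$. Let

$$X=\{(yu,y):u\in Y,\ y=\pm1\}.$$

Let $\Lambda=U\times[-\frac12,\frac12]$ in the affine model and $\Lambda=U$ in the homogeneous model. Write points of the boundary $\Sigma=\partial\Lambda$ as $s=(z,a)$, with $a=0$ in the homogeneous model. The boundary consists of the side $\Sigma_0=\{\|z\|=1\}$ and, in the affine model, the caps $\Sigma_\pm=\{a=\pm\frac12\}$.

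Let $Q_s$ be the law of $(yu,y)$, where $u\sim P_z$ and, independently, $\Pr(y=1)=\frac12+a$. Its positive examples are near $z$ and its negative examples are near $-z$. Viewed as a predictor, $s$ has margin $\langle z,u\rangle+ay\ge\frac14$ on the support of $Q_s$.

Place $X$ in the hyperplane $x_{d+1}=0$ of $\mathbb R^{d+1}$, and call the example $(e_{d+1},+1)$ the *anchor*. For a probability measure $Q$ on $X$, put

$$\mathcal D_Q=pQ+(1-p)\delta_{\rm anchor}.$$

Write predictors as $(\vartheta,t)\in\mathbb R^n$, where $t$ is the coefficient of $x_{d+1}$. For all $t$ and all $\lambda\ge0$,

$$(0,t)\text{ has error}\ge p\text{ on every }\mathcal D_Q,\qquad(-\lambda s,t)\text{ has error}\ge p\text{ on }\mathcal D_{Q_s}.\tag{2}$$

Call a non-negative measure on $X$ *clean* if some predictor with $\|w\|\le B$ has margin at least $1$ on its support and, when $p<1$, on the anchor. There are two sufficient conditions.

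**(C1)** In the affine model, a measure with only one label is clean. Use the predictor $1$ or $2x_{d+1}-1$ (or simply $\pm1$ when $p=1$).

**(C2)** A combination of measures $Q_{(z,a)}$ is clean if one unit vector $w$ has $\langle w,z\rangle\ge1/B'+\eta$ for all of them. Use the weights $(B'w,1)$ if $p<1$ and $(Bw,0)$ if $p=1$.

In particular, every $Q_s$ is clean.

### 5.2. The Gradient Body

**Reduction to smooth losses.** It suffices to treat differentiable, strongly convex surrogates, provided $d$ and $X$ do not depend on the surrogate.

To see this, let $\ell_j$ be $\ell$ convolved in $\theta$ with an even mollifier of radius $1/j$, plus $\|\theta\|^2/j$. Then $\ell\le\ell_j$ and $\ell_j\to\ell$ pointwise. Suppose the minimizer $\theta_j$ for $\ell_j$ has error at least $p$ on an admissible distribution $\mathcal D_j$ of the form $\mathcal D_Q$.

Pass to a subsequence along which $\mathcal D_j\to\mathcal D$, the signs of the margins of $\theta_j$ are constant, and the set of margin errors of the witness is constant. Then $\mathcal D$ is admissible, and each $\theta_j$ has error at least $p$ on it. Since $\mathcal D\le(1+o(1))\mathcal D_j$ and $\ell\ge0$, every $\theta$ satisfies

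$$R^{\mathcal D}_\ell(\theta_j)\le(1+o(1))R^{\mathcal D_j}_{\ell_j}(\theta_j)\le(1+o(1))R^{\mathcal D_j}_{\ell_j}(\theta)\to R^{\mathcal D}_\ell(\theta).$$

So $(\theta_j)$ is a minimizing sequence.

From now on $\ell$ is differentiable and strongly convex, and we assume for a contradiction:

**(H)** On every admissible $\mathcal D_Q$, the minimizer has error less than $p$.

Put $G_t(Q)=-\nabla R_\ell^{\mathcal D_Q}(0,t)$, and extend $G_t$ linearly to non-negative measures $\sigma$ on $X$. Write $|\sigma|$ for total mass. Let $\hat\theta(s)$ be the minimizer for $\mathcal D_{Q_s}$, which is continuous in $s$.

Choose $T$ larger than every $\|\hat\theta(s)\|$, and so large that the loss of each of our examples at $(0,\pm T)$ exceeds its loss at $0$. By convexity, the last coordinate of $G_T(Q)$ is then negative, and that of $G_{-T}(Q)$ is positive.

The measures $Q$ with $\mathcal D_Q$ admissible form a finite union of polytopes. By (2), (H) and compactness, there is $\epsilon>0$ with $\|G_t(Q)\|\ge\epsilon$ for all such $Q$ and all $|t|\le T$. Let $C_t$ be the convex hull of the ball of radius $\epsilon$ and all the vectors $G_t(Q)$, admissible or not. Let $N_t(v)=\inf\{\kappa>0:v\in\kappa C_t\}$ be its gauge.

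**Lemma 5.1.** *Every non-negative $\sigma$ satisfies $N_t(G_t(\sigma))\le|\sigma|$. If $\sigma$ is clean, then*

$$N_t(-G_t(\sigma))\ge\gamma|\sigma|,\qquad\text{where }\gamma=\frac{\nu}{p-\nu}\le1.$$

*Proof.* The first claim follows from the definition of $C_t$. For the second, suppose $\kappa=N_t(-G_t(\sigma))<\gamma|\sigma|$. Write $-G_t(\sigma)=G_t(\sigma')+r$ with $|\sigma'|\le\kappa$ and $\|r\|\le\kappa\epsilon$. Let $Q$ be the normalization of $\sigma+\sigma'$. The share of $\sigma'$ in $Q$ is less than $\gamma/(1+\gamma)=\nu/p$, so $\mathcal D_Q$ is admissible. But $\|G_t(Q)\|\le\kappa\epsilon/|\sigma|<\epsilon$, a contradiction. ∎

Let $\Gamma_t$ be the standard Gaussian measure for the Euclidean norm whose unit ball is the John ellipsoid of $C_t\cap-C_t$. The John ellipsoid depends continuously on the body, so $\Gamma_t$ is continuous in $t$ in total variation. Define the cones

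$$Z_t^j=\{\lambda G_t(Q_s):\lambda\ge0,\ s\in\Sigma_j\},\qquad Z_t=\bigcup_jZ_t^j.$$

Since $G_t(Q_s)$ is continuous and never zero, these cones are closed, and so is the set $\{(q,t):q\in Z_t\}$.

### 5.3. The Topological Step

**Lemma 5.2.** *For some $t\in[-T,T]$, every connected component of $\mathbb R^n\setminus Z_t$ has $\Gamma_t$-measure at most $1/2$.*

*Proof.* Suppose that for each $t$ there is a component $V_t$ of measure greater than $1/2$.

Given $q\in V_t$, choose a compact connected neighbourhood of $q$ inside $V_t$ with measure greater than $1/2$. For $t'$ near $t$, this set misses $Z_{t'}$ and still has measure greater than $1/2$, so it lies in $V_{t'}$. Hence $\Omega=\{(q,t):q\in V_t\}$ is open in $\mathbb R^n\times[-T,T]$. Its fibres are non-empty and connected, so $\Omega$ is path connected.

Let $e$ be the last basis vector. The open half-space $\{q_n>0\}$ misses $Z_T$ and has measure $1/2$. It must meet $V_T$, so it lies in $V_T$. Thus $e\in V_T$, and likewise $-e\in V_{-T}$. Choose a path $(q(\tau),t(\tau))$ in $\Omega$, for $-1\le\tau\le1$, from $(-e,-T)$ to $(e,T)$.

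Define a continuous vector field on $\Lambda\times[-1,1]$ as follows. At $(\lambda s,\tau)$, with $s\in\Sigma$, interpolate linearly in $\lambda$ between the values

$$-q(\tau),\qquad G_{t(\tau)}(Q_s),\qquad\hat\theta(s)-t(\tau)e,\qquad(s,-\tau),$$

taken at $\lambda=0,\frac13,\frac23,1$. The field has no zero on any of the three segments.

1. On the first, $q(\tau)\notin Z_{t(\tau)}$ and $G_{t(\tau)}(Q_s)\neq0$.
2. On the second, the endpoints have positive inner product. By convexity it is at least $R_\ell(t(\tau)e)-R_\ell(\hat\theta(s))$, and $t(\tau)e$ is not the minimizer.
3. On the third, $\hat\theta(s)$ is not of the form $(-\lambda's,t')$ with $\lambda'\ge0$, by (2) and (H).

Let $W$ be this field with its last coordinate negated. Where $\lambda=1$, $W$ is the position vector. Where $\tau=\pm1$, its last coordinate has the sign of $\tau$. So $W$ is never a negative multiple of the position at a boundary point.

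Now map each point to the boundary point in the direction of $-W$. This is a continuous map from a convex body to itself with no fixed point, which contradicts Brouwer's theorem. ∎

Fix such a $t$ and drop it from the notation. Change coordinates in the space of gradients so that the John ellipsoid is the unit ball. Then $N$ is $1$-Lipschitz. The norm of $C\cap-C$ is at most $N(v)+N(-v)$, so (T2) gives

$$L:=\mathbb EN(g)\ge\tfrac12c_0\sqrt{\log d}.$$

Below, $o(1)$ tends to zero as $d\to\infty$, uniformly in $\ell$. We write $O_P(1)$ for a random quantity whose expected norm is bounded in terms of $B,\nu,p$ alone.

Say that a translate $v$ of a standard Gaussian vector is *near* a set if its expected distance from the set is at most $4$. Applying (T1) to the distances from the three cones gives

$$\min_j\mathbb E\,\mathrm{dist}(v,Z^j)\le\mathbb E\,\mathrm{dist}(v,Z)+\sqrt3.\tag{3}$$

**Lemma 5.3.** *The vector $g$ is near some $Z^j$.*

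*Proof.* Let $h=\mathrm{dist}(g,Z)$. Multiply $h$ by an independent random sign on each component $V$ of the complement of $Z$. The result is still $1$-Lipschitz, because a segment joining two components meets $Z$. Apply (T1), average over the signs, and use Cauchy–Schwarz with Lemma 5.2:

$$\mathbb Eh^2\le1+\sum_V(\mathbb E\,h\mathbf 1_V)^2\le1+\tfrac12\mathbb Eh^2.$$

So $\mathbb Eh\le\sqrt2$, and (3) finishes the proof. ∎

For each point $v$, choose a measure $\sigma_j(v)=\lambda Q_s$, with $s\in\Sigma_j$, such that $\|G(\sigma_j(v))-v\|\le\mathrm{dist}(v,Z^j)+1$. Taking the first suitable pair $(\lambda,s)$ from a countable dense list makes the choice measurable. If a Gaussian translate $v$ is near $Z^j$, then Lemma 5.1 and (T1) give

$$G(\sigma_j(v))=v+O_P(1),\qquad|\sigma_j(v)|\ge\mathbb EN(v)-O_P(1).\tag{4}$$

### 5.4. Proof of Parts (a) and (b)

It suffices to refute (H) whenever $p<(1+B')\nu$. Decreasing $\nu$ if necessary, we may assume $\nu\le p/2$. The condition then reads $\gamma>1/B'$. Since $B'\ge\sqrt3$, we can choose $\mu$ and $\eta$ with

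$$\mu_1:=1/B'+2\eta<\mu<\min\{\gamma,1/\sqrt2\}.$$

Take $j$ from Lemma 5.3. Let $g,g'$ have correlation $\rho=2\mu^2-1<0$, so that $g+g'$ has the law of $2\mu g$. Put $\sigma=\sigma_j(g)+\sigma_j(g')$. By (4) and (T1),

$$|\sigma|\ge2L-O_P(1),\qquad N(-G(\sigma))\le2\mu L+O_P(1).$$

Since $\mu<\gamma$ and $L\to\infty$, Lemma 5.1 and Markov's inequality show that $\sigma$ is clean with probability $o(1)$.

If $j=\pm$, this contradicts (C1). If $j=0$, let $z,z'$ be the unit vectors chosen for $g,g'$. By (T3), $\mathbb E\langle z,z'\rangle\ge\rho$, so $\mathbb E\|(z+z')/2\|^2\ge\mu^2$. Hence $\|(z+z')/2\|\ge\mu_1$ with probability at least $\mu^2-\mu_1^2$.

On that event, the unit vector along $z+z'$ has inner product at least $\mu_1$ with both $z$ and $z'$, so $\sigma$ is clean by (C2). This is a contradiction once $d$ is large in terms of $B,\nu,p$. ∎

**Remark (ties).** For $B>2$, part (a) holds with the cap $1/2$ even if a zero margin counts as half an error. Take $p\le1/2$, and move each $(x,y)\in X$ to $(x-hye_{d+1},y)$ for a small $h\in(0,\frac12)$. The measures shown above to be clean stay clean, because $B>2$ and each use of (C2) had slack.

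The error was used only through (2), so it remains to check (2). If $(-\lambda s,t)$ has negative margin on the anchor, its error is at least $1-p\ge p$. Otherwise $t\ge-\lambda/2$. Its margins on $Q_s$ (on all of $X$, if $\lambda=0$) are then at most $-\lambda/4-ht$, which is negative unless $\lambda=t=0$. In that last case the error is $1/2$.

### 5.5. Proof of Part (c)

For $B\le128$, part (b) already gives the claim. So assume $M=1/B<1/128$, and set

$$p=1,\qquad\nu=M/2+64M^2,\qquad\eta=M^2,\qquad\delta=2M+2\eta<1/63.$$

We omit the anchor, the coordinate $x_{d+1}$ and the parameter $t$. Lemma 5.1, the bound on $L$, (3) and (4) are unchanged. Now the three cones cover $\mathbb R^n$. Indeed, for $q\notin Z$, the field on $\Lambda$ through $-q$, $G(Q_s)$, $\hat\theta(s)$ and $s$ would contradict Brouwer's theorem as in Lemma 5.2.

The bias term gives one more sufficient condition.

**(C3)** Suppose the positive and negative examples of $\sigma$ lie within $\eta$ of sets $A_+$ and $A_-$. Then $\sigma$ is clean if some $w$ with $\|w\|\le1$ has $\langle w,x-x'\rangle\ge\delta$ for all $x\in A_+$ and $x'\in A_-$.

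**Step 1: an axis.** Let $s_0=(0,-\frac12)$ and $v=-G(Q_{s_0})\ne0$. By Lemma 5.1, no non-zero clean measure has $G(\sigma)=0$.

For $s\in\Sigma_0\cup\Sigma_-$, every combination of $Q_{s_0}$ and $Q_s$ is clean. So $v\notin Z^0\cup Z^-$. Therefore $v=\lambda G(Q_{s_1})$ for some $s_1=(z_1,\frac12)$, and (C3) forces $\|z_1\|<\delta$. Combinations of $Q_{s_1}$ with any one $Q_s$, $s\in\Sigma_0\cup\Sigma_+$, are then clean, so $-v\notin Z^0\cup Z^+$. Thus $v$ is interior to $Z^+$ and $-v$ is interior to $Z^-$.

**Step 2: a shift along the axis.** Let $I_j$ be the set of $c\in\mathbb R$ for which $g+cv$ is near $Z^j$. These sets are closed, and they cover $\mathbb R$ by (3). Put $L_\pm=\mathbb EN(g\pm cv)$, so that $L_++L_-\ge2L$. We repeatedly use this consequence of Lemma 5.1:

$$\text{if }G(\sigma)=O_P(1)\text{ and }|\sigma|\ge L-O_P(1),\text{ then }\sigma\text{ is clean with probability }o(1).\tag{5}$$

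Applying (5) and (C1) to $\sigma_j(g+cv)+\sigma_j(-g-cv)$ shows that neither $I_+$ nor $I_-$ contains both $c$ and $-c$. By Step 1 and dominated convergence, $c\in I_+$ and $-c\in I_-$ for all large $c$. Fix the least $c\ge0$ with these two properties. Then $c>0$.

By minimality and closedness, $c\in I_0\cup I_-$ or $-c\in I_0\cup I_+$. We have just excluded $c\in I_-$ and $-c\in I_+$. So $c\in I_0$ or $-c\in I_0$.

**Step 3: locating the examples.** Put $\omega_\pm(g)=\sigma_\pm(\pm(g+cv))$. This measure has label $\pm1$. If it is a multiple of $Q_{(z,\pm1/2)}$, its examples lie within $\eta$ of $F_\pm(g):=\pm z$. By (5) and (C3), the following hold with probability $1-o(1)$.

1. We have $\|F_+(g)-F_-(g)\|<\delta$. Use the measure $\omega_+(g)+\omega_-(g)$.

2. Both norms $\|F_\pm(g)\|$ exceed $1-2\delta$. If $c\in I_0$, use $\sigma_0(g+cv)+\omega_-(g)$. Taking for $w$ the unit vector $z$ of the first summand gives $\|F_-(g)\|>1-\delta$. If $-c\in I_0$, the measure $\omega_+(g)+\sigma_0(-g-cv)$ gives $\|F_+(g)\|>1-\delta$ in the same way. Item 1 then bounds the other norm.

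3. The segment from $F_+(g)$ to $F_+(-g)$ passes within $\delta$ of the origin. Use $\omega_+(g)+\omega_+(-g)+2cQ_{s_0}$. Its mass is large enough because $N(-v)\le1$ implies $L_++c\ge L$.

Suppose $\|\alpha x+(1-\alpha)x'\|<\delta$, with $\alpha\in[0,1]$ and both norms in $[1-2\delta,1]$. Then $|2\alpha-1|<3\delta$, so $\|(x+x')/2\|<4\delta$. Items 2 and 3 therefore give $\|\mathbb EF_+\|\le4\delta+o(1)$.

Put $r_\pm=\|F_\pm\|_{L^2}$ and $\Delta=r_+-r_-$. For large $d$, we conclude that

$$\|\mathbb EF_\pm\|\le6\delta,\qquad1-3\delta\le r_\pm\le1,\qquad|\Delta|\le\delta+\delta^2.$$

**Step 4: two clean measures.** Put $\beta_\pm=\delta\mp\Delta+62\delta^2\in(0,3\delta]$. Let $\rho=1-\beta_+$ and $g'=\rho g+\sqrt{1-\rho^2}\,\xi$, and consider

$$J=\langle F_+(g),\,F_+(g)-F_-(g')\rangle.$$

By (T3),

$$\mathbb EJ\ \ge\ r_+\Delta+\beta_+r_+r_--36\delta^2\ \ge\ \Delta+\beta_+-60\delta^2\ =\ \delta+2\delta^2.$$

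Since $J\le2$, we have $\Pr(J\ge\delta)\ge\delta^2$. So, on a set of $g$ of probability at least $\delta^2/2$, the set $\Xi_g=\{\xi:J\ge\delta\}$ has probability at least $\delta^2/2$. For these $g$, define

$$\sigma=\frac{1+\rho}2\,\omega_+(g)+\mathbb E_\xi\big[\omega_-(g')\mid\xi\in\Xi_g\big].$$

This measure is clean by (C3), with $w=F_+(g)$.

Conditioning on these events increases the expected errors in (4) by a factor depending only on $B$. Also $\|\mathbb E[\xi\mid\Xi_g]\|\le\Pr(\Xi_g)^{-1/2}$ by Cauchy–Schwarz. Therefore

$$-G(\sigma)=\frac{\beta_+}2(-g+cv)+O_P(1),\qquad|\sigma|\ge\Big(1-\frac{\beta_+}2\Big)L_++L_--O_P(1).$$

By (T1), $N(-G(\sigma))\le\frac{\beta_+}2L_++O_P(1)$. Lemma 5.1 says that $(1-\nu)N(-G(\sigma))\ge\nu|\sigma|$. Averaging over these $g$ and rearranging gives

$$\frac{\beta_+}2\cdot\frac{L_+}{L_++L_-}\ \ge\ \nu-o(1).$$

Now exchange the labels, taking $\rho=1-\beta_-$ and $w=-F_-(g)$. The same argument gives this inequality with $\beta_-$ and $L_-$ in the numerators. Multiplying the two inequalities and applying the AM–GM inequality twice yields

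$$\nu-o(1)\ \le\ \frac{\beta_++\beta_-}8\ =\ \frac M2+\Big(\frac12+62(1+M)^2\Big)M^2\ <\ \frac M2+63.5M^2.$$

For large $d$, this contradicts the choice of $\nu$. ∎

## 6. Discussion

Among losses that depend on the margin, the hinge loss is exactly optimal at every noise level and every margin. Theorem 4 shows that its approximation ratio, up to an additive constant, is the price of convexity itself. Regularizers, class weights and example-dependent losses cannot lower the leading constant.

Three questions remain open for general surrogates. First, in the homogeneous model with a fixed $\nu<1/(B+1)$, the optimal slope lies between $1+\sqrt{B^2-1}$ and $B+1$. Second, in the affine model we determine the leading constant of the ratio, but a surrogate tuned to one small value of $\nu$ might still have a slope between $1+\sqrt{B^2-1}$ and $2B$. Third, Theorem 2 holds in the plane, whereas our proof of Theorem 4 needs a very large dimension. We do not know how small that dimension can be.
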